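\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{clemma}{Lemma}
\renewcommand{\theclemma}{C.\arabic{clemma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pj}{\pi^{\mathrm J}}
\newcommand{\FI}{\mathcal I}

\title{Truncated Jeffreys priors for mixtures:\\ rate of divergence and phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to a theorem of Grazian and Robert, the Jeffreys prior of a location-scale mixture gives an improper posterior. We determine how fast the posterior mass diverges and when this divergence affects inference. Restrict each of the $k$ components to $|\mu|\le R$, $\sigma\ge\epsilon$, and put $v=2R/\epsilon$. For a fixed sample and general component shapes, the mass grows at least like $v^{k-1}$, and we give its exact equivalent for distinct observations. For Gaussian mixtures and growing sample size $n$ there are two sharp transitions. True components are lost once $n^{-1}\log v$ exceeds an explicit Kullback--Leibler constant. Below that constant the true components are recovered, and the number of spurious clusters is asymptotically binomial, with a parameter determined by $R/\sqrt{\log n}$. Under a mild lower bound on the size of the truncation set, the exact Jeffreys prior recovers the order of every Gaussian mixture with at most $k$ components if and only if $R/\sqrt{\log n}\to\infty$ and $\log v=o(n)$.
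\end{abstract}

\section{Introduction}

The choice of a default prior is a long-standing difficulty for the location-scale mixture
\begin{equation}\label{mix}
g_\xi(x)=\sum_{\ell=1}^k p_\ell f_\ell(x),\qquad
f_\ell(x)=\frac1{\sigma_\ell}\varphi_\ell\Big(\frac{x-\mu_\ell}{\sigma_\ell}\Big),\qquad \sum_{\ell=1}^kp_\ell=1,
\end{equation}
where $k\ge2$, $\theta_\ell=(\mu_\ell,\sigma_\ell)$ and $\xi=(p,\theta_1,\dots,\theta_k)$. The likelihood is a sum over allocations of the observations to the components, and some allocations leave a component without data. One remedy deletes the allocations in which a component has fewer than two observations \citep{DR,Was,Sto}. Another keeps an improper prior for a global location and scale only \citep{KLR}. A third looks for objective priors that are proper \citep{LVW}.

The Jeffreys prior of the mixture itself was studied by \citet{GR}. Their Theorem 3.1 states that, when all parameters in \eqref{mix} are unknown, the posterior is improper, and they replace this prior by a hierarchical one. The theorem is qualitative. It gives no rate of divergence, and it does not describe the proper posteriors obtained by truncating the prior to a large set. Its proof also bounds the Fisher determinant from above by the product of the diagonal entries, whereas divergence requires a bound from below.

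We replace this theorem by a quantitative one, first for a fixed sample and then jointly in the sample size and the truncation. That diffuse priors favour few components is a familiar form of the Lindley paradox \citep{RG,Jen}. Our contribution is to locate the transitions for the exact Jeffreys prior, which has no closed form, and to identify the posterior between them. Impropriety turns out to be the end point of a phase diagram. Over a wide range of truncations, the mass that causes it empties the superfluous components and leaves the true ones intact.

Section 2 compares the Jeffreys prior with its complete-data counterpart. Section 3 bounds the prior mass of Hellinger balls and gives the rate of divergence for a fixed sample. Section 4 contains the main result, Theorem \ref{main}, which Section 5 illustrates. Section 6 concludes. The longer proofs are in the Supplementary Material.

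\section{The Jeffreys prior of a location-scale mixture}

We assume that each $\varphi_\ell$ is a locally absolutely continuous density with finite information for location and scale:
\begin{equation}\label{reg}
\int_{\varphi_\ell>0}(1+y^2)\,\varphi_\ell'(y)^2/\varphi_\ell(y)\,\dd y<\infty .
\end{equation}
By the Cauchy--Schwarz inequality, $\varphi_\ell$ and $y\varphi_\ell$ have integrable derivatives. They are therefore bounded and have limits at $\pm\infty$, which are zero because $\varphi_\ell$ is integrable. Hence the score vector $s_\ell$ of $f_\ell$ has mean zero. Its covariance is $\sigma_\ell^{-2}\FI_\ell$ for a constant matrix $\FI_\ell$. This matrix is positive definite, since $\{(a+by)\varphi_\ell\}'=0$ forces $a=b=0$. The three functions
\[
(e_{\ell0},e_{\ell1},e_{\ell2})=\sqrt{f_\ell}\,\big(1,\ \sigma_\ell\FI_\ell^{-1/2}s_\ell\big)
\]
are thus orthonormal in $L^2(\mathbb R)$.

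Let $w_\ell=p_\ell f_\ell/g_\xi$ be the allocation probabilities, and let $\rho(\xi)$ be the square root of the Gram determinant of the $3k$ functions $\sqrt{w_\ell}\,e_{\ell a}$. Write $\alpha_{j\ell}=\int\sqrt{f_jf_\ell}$ for the affinity of two components. For a nonempty $S\subset\{1,\dots,k\}$, let $\xi_S$ be the mixture of the components in $S$, with renormalised weights.

\begin{lemma}\label{rho}
\begin{enumerate}
\item[(a)] The Fisher information of \eqref{mix} satisfies
$|\FI(\xi)|^{1/2}=\rho(\xi)\prod_\ell|\FI_\ell|^{1/2}p_\ell^{1/2}\sigma_\ell^{-2}$.
\item[(b)] $\rho(\xi)\le\rho(\xi_S)\le1$, and $\rho(\xi_S)=1$ if $|S|=1$.
\item[(c)] For every $\eta>0$ there is $\eta'>0$ such that $\rho(\xi)\ge\rho(\xi_S)-\eta$ whenever $\alpha_{j\ell}\le\eta'\sqrt{p_\ell}$ for all ordered pairs $j\ne\ell$ that are not both in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $g=g_\xi$. The matrix $\FI(\xi)$ is the Gram matrix in $L^2(\dd x/g)$ of the functions $f_\ell-f_k$, $\ell<k$, and of the coordinates of the $p_\ell s_\ell f_\ell$. The function $g$ has norm one and is orthogonal to all of them, so adjoining it does not change the determinant. The passage from $(f_1,\dots,f_k)$ to $(f_1-f_k,\dots,f_{k-1}-f_k,g)$ has determinant one. Now substitute $f_\ell/\sqrt g=p_\ell^{-1/2}\sqrt{w_\ell f_\ell}$.

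(b) Each $\sqrt{w_\ell}e_{\ell a}$ has norm at most one. So $\rho\le1$, and deleting the functions with $\ell\notin S$ cannot decrease the Gram determinant. The remaining functions are those of $\xi_S$ multiplied by $\sqrt{w_S}$, where $w_S=\sum_{\ell\in S}w_\ell\le1$. Their Gram matrix is thus below that of $\xi_S$ in the positive semidefinite order. For $|S|=1$ the latter is the identity.

(c) For the stated pairs, $w_j\le\{f_j/(p_\ell f_\ell)\}^{1/2}$ gives $\int w_jf_\ell\le\eta'$. For every $\tau>0$,
\[
\int w_je_{\ell a}^2\le\tau\eta'+\int e_{\ell a}^2\,\ind\{e_{\ell a}^2>\tau f_\ell\}.
\]
The last term does not depend on $\xi$ and vanishes as $\tau\to\infty$. Hence $\int w_je_{\ell a}^2\to0$ uniformly as $\eta'\to0$. By Cauchy--Schwarz, the blocks of the Gram matrix indexed by these pairs tend to zero. For $\ell\notin S$ the diagonal block tends to the identity, since $1-w_\ell=\sum_{j\ne\ell}w_j$. An entry indexed by $j,\ell\in S$ differs from the corresponding entry for $\xi_S$ by at most $\max_a\{\int(1-w_S)e_{\ell a}^2\}^{1/2}$, which also tends to zero. All entries are bounded by one, and the claim follows.
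\end{proof}

Dropping a constant, we write the Jeffreys prior as
\begin{equation}\label{prior}
\pj(\dd\xi)=\rho(\xi)\prod_\ell p_\ell^{1/2}\,\dd p\ \prod_\ell\nu(\dd\theta_\ell),\qquad \nu(\dd\theta)=\sigma^{-2}\dd\mu\,\dd\sigma .
\end{equation}
We write $\pj_j$ when the number of components is $j$. Taking $\rho=1$ gives the complete-data approximation used by \citet{FJ}, and \citet[Lemma 3.1]{GR} use the complete-data upper bound for the weights. \citet[Theorem E]{CP} prove that the Fisher metric of a Gaussian mixture converges to the complete-data metric as the means separate, with weights bounded below and covariances in a compact set. Part (c) is a statement of the same kind, which allows the vanishing weights and scales needed below.

\section{Characterization of the truncated prior and of its posterior}

\subsection{Prior mass of Hellinger balls}

In an overfitted mixture many parameter values give almost the same density, and the bound $\rho\le1$ is too crude. We need instead that, up to logarithms, the Jeffreys prior gives a Hellinger ball no more mass than in a regular model. Let $H(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. A \emph{cell} is a set of the form $\{|\mu-\mu'|\le\sigma',\ \sigma'\le\sigma\le2\sigma'\}$. Every cell has $\nu$-measure one.

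\begin{lemma}\label{vol}
Consider mixtures of $j$ Gaussian components. There is $C$, depending only on $j$, such that for all cells $Q_1,\dots,Q_j$, all densities $g_0$ and all $0<u\le1/3$,
\[
\pj_j\{\xi:\ \theta_\ell\in Q_\ell\text{ for all }\ell,\ H(g_\xi,g_0)\le u\}\le C\{u\log^2(1/u)\}^{3j-1}.
\]
\end{lemma}

The proof is in Appendix A. It combines Taylor approximation with B\'ezout's theorem, a method of bounding volumes due to \citet{Yom}. The lemma is a uniform counterpart, for Gaussian mixtures, of the result of \citet[Chapter 7]{Wat} that the Jeffreys prior of an analytic singular model has learning coefficient at least half the dimension.

\subsection{Rate of divergence for a fixed sample}

We restrict every component to the set
\[
K=[-R,R]\times[\epsilon,\infty),\qquad v=\nu(K)=2R/\epsilon .
\]
The joint posterior of $\xi$ and of the allocations $z\in\{1,\dots,k\}^n$ is
\begin{equation}\label{post}
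\Pi(\dd\xi,z)=\frac1M\prod_{i=1}^np_{z_i}f_{z_i}(x_i)\ \ind\{\theta_1,\dots,\theta_k\in K\}\,\pj(\dd\xi).
\end{equation}
The normalising constant $M$ is finite. Impropriety of the untruncated posterior means that $M\to\infty$ as $R\to\infty$ and $\epsilon\to0$. Put
\[
M_1=\frac{\Gamma(3/2)^{k-1}\Gamma(n+3/2)}{\Gamma(n+3k/2)}\ v^{k-1}\sum_{\ell=1}^k\int_K\prod_{i=1}^nf_\ell(x_i)\,\nu(\dd\theta_\ell).
\]

\begin{theorem}\label{fixed}
Assume \eqref{reg}, fix the sample, and let $R\to\infty$ and $\epsilon\to0$.
\begin{enumerate}
\item[(a)] For every sample, $\liminf M/M_1\ge1$ and $\liminf M_1/v^{k-1}>0$. In particular the Jeffreys posterior is improper.
\item[(b)] Suppose the observations are distinct and $n>k$. Suppose also that either $\liminf R\epsilon>0$, or $\varphi_\ell(y)=O(|y|^{-2-\eta})$ for some $\eta>0$ and all $\ell$. Then $M/M_1\to1$, and $\Pi(z_1=\dots=z_n)\to1$.
\end{enumerate}
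\end{theorem}

The proof is in Appendix B. By (b), removing the truncation puts all the observations in one component, however clearly they are clustered.

\section{Noninformative inference with the truncated Jeffreys prior}

We now let the truncation depend on $n$. The components are Gaussian, and $x_1,\dots,x_n$ are independent draws from a mixture $g_0=g_{\xi_0}$ with $k_0\le k$ distinct components and positive weights. Put $L_0=\prod_ig_0(x_i)$. We consider deterministic sequences such that
\begin{equation}\label{H}
R_n\to\infty,\qquad\epsilon_n\to0,\qquad R_n\max\Big\{1,\frac1{n^2\epsilon_n}\Big\}\ge(\log n)^{15k}\quad\text{for large }n .
\end{equation}
The sample has range of order $\sqrt{\log n}$ and smallest gap of order $n^{-2}$. The last condition thus asks that $K$ extend beyond the data, by a logarithmic margin, in location or in scale.

Let $S=S(z)$ be the set of components that receive at least two observations, and let $N_2=|S|$. Let $N_1$ be the number of components that receive exactly one. Define
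\[
\lambda_n=\frac{\log v_n}n,\qquad
D_j=\inf_g\int g_0\log\frac{g_0}{g},\qquad
\lambda^*=\min_{1\le j<k_0}\frac{D_j}{k_0-j},
\]
where the infimum is over Gaussian mixtures with at most $j$ components. For $k_0\ge2$ we have $0<\lambda^*<\infty$ (Appendix C). Finally, with $\sigma_*$ the largest component standard deviation of $g_0$, put
\[
r_n=\sigma_*\sqrt{2\log n},\qquad q_n=\frac{3\min(R_n,r_n)}{2R_n+3\min(R_n,r_n)} .
\]

\begin{theorem}\label{main}
Assume \eqref{H}. The following hold in probability under $g_0$.
\begin{enumerate}
\item[(a)] $\Pi(N_2>k_0)\to0$, and for $1\le j\le k_0$,
\[
\frac1n\log\frac{M\,\Pi(N_2=j)}{L_0}=(k-j)\lambda_n-D_j+o_P(1).
\]
In particular $n^{-1}\log(M/L_0)=\max_{j\le k_0}\{(k-j)\lambda_n-D_j\}+o_P(1)$.
\item[(b)] If $k_0\ge2$ and $\liminf\lambda_n>\lambda^*$, then $\Pi(N_2<k_0)\to1$.
\item[(c)] If $k_0=1$ or $\limsup\lambda_n<\lambda^*$, then for $0\le s\le k-k_0$,
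\[
\Pi(N_2=k_0,\ N_1=s)=\binom{k-k_0}{s}q_n^s(1-q_n)^{k-k_0-s}+o_P(1).
\]
The weights outside $S$ are of order $1/n$ in posterior probability. After relabelling, the law of $\xi_S$ is within $o_P(1)$, in total variation, of the posterior of the $k_0$-component model under its Jeffreys prior restricted to a small fixed ball around $\xi_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendices C and D. The last posterior in (c) belongs to a regular parametric model, so not knowing $k_0$ costs nothing asymptotically.

Part (a) shows that the posterior selects the number of clusters by minimising $D_j+j\lambda_n$. As $\lambda_n$ increases, the minimiser moves along the vertices of the lower convex hull of the points $(j,D_j)$, from $k_0$ down to one. The last stage is the regime of Theorem \ref{fixed}.

Say that the posterior \emph{recovers the order} of $g_0$ if $\Pi(N_2=k_0,N_1=0)\to1$ in probability.

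\begin{corollary}\label{iff}
Under \eqref{H}, the posterior recovers the order of every Gaussian mixture with at most $k$ components if and only if
\[
R_n/\sqrt{\log n}\to\infty\qquad\text{and}\qquad\log(R_n/\epsilon_n)=o(n).
\]
\end{corollary}

\begin{proof}
The conditions say that $q_n\to0$ and $\lambda_n\to0$, so they suffice by (c). The first is necessary by (c) with $k_0=1$. If $\lambda_n\ge\lambda>0$ along a subsequence, take $g_0=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $0<a^2<2\lambda$. Comparison with $\mathcal N(0,1)$ and convexity give $D_1\le a^2/2<\lambda$. By (a), $\Pi(N_2=2)\to0$ along the subsequence.
\end{proof}

\citet{RM} show, for a fixed prior and under a strong identifiability condition, that superfluous weights vanish when the Dirichlet parameter is below half the dimension of $\theta_\ell$. \citet{GR} appeal to this result for their conditional prior on the weights. The mechanism in Theorem \ref{main} is different. The Dirichlet factor in \eqref{prior} has parameter $3/2$, above that threshold, and the components are emptied by the volume $v$. The single-observation clusters in (c) recall the small extra clusters of Dirichlet process mixtures \citep{MH}. Here they disappear exactly when $R_n/\sqrt{\log n}\to\infty$.

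\section{Illustration}

Take $g_0=\frac12\mathcal N(-3,1)+\frac12\mathcal N(3,1)$, which is used in the simulations of \citet{GR}. The closest Gaussian is $\mathcal N(0,10)$. Thus $\lambda^*=D_1$ equals $\frac12\log10$ minus the mutual information between an observation and its label. That information is at most $\log2$, and by Fano's inequality it is at least $\log2-0.0104$. Hence $0.458<\lambda^*<0.469$.

With $\epsilon_n=1/R_n$, the two groups are therefore merged only when $R_n$ reaches about $e^{0.23n}$, while $R_n=n$ recovers the order. With $\epsilon_n=n^{-3}$ and $R_n=2\sqrt{2\log n}$, the location interval is about twice as long as the range of the data, and $q_n=3/7$. For $k=10$, the posterior probability of exactly two occupied components then tends to $(4/7)^8\approx0.011$.

\section{Conclusion}

The Jeffreys posterior of a location-scale mixture diverges because each empty component contributes a factor $v$. For Gaussian mixtures, this factor removes true components only when it is exponentially large in $n$, with the exact exponent $\lambda^*$. At subexponential size it removes the superfluous components, provided the location bound is much larger than the range of the data.

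Theorem \ref{fixed} covers general shapes, but Theorem \ref{main} is proved for univariate Gaussian components only. The exponent $15k$ in \eqref{H} has not been optimised, and we make no claim about truncations that violate \eqref{H}.

\section*{Supplementary Material}

The positive constants $c$ and $C$ may change from line to line.

\subsection*{Appendix A: Proof of Lemma \ref{vol}}

Put $d=3j-1$ and $T=\log(1/u)\ge1$. Constants depend only on $j$.

\emph{Polynomial maps.} Let $P$ be a polynomial map of degree at most $m$ from $\mathbb R^d$ to a real Hilbert space. Let $J_P$ be the square root of the Gram determinant of its partial derivatives. We claim that, for every point $a$ of that space,
\begin{equation}\label{bez}
\int_{\|P(y)-a\|\le u}J_P(y)\,\dd y\le Cm^du^d .
\end{equation}
The map $P-a$ takes values in a finite-dimensional subspace, which we identify with $\mathbb R^N$. Let $G$ be a $d\times N$ matrix of independent standard normal variables. Then $X=|\det(G\,DP(y))|$ has mean $c_1J_P(y)$ and second moment $c_2J_P(y)^2$, where $c_1,c_2>0$ depend only on $d$. If $\|P(y)-a\|\le u$, then $|G(P(y)-a)|>Au$ has probability at most $d/A^2$. For $A$ large, Cauchy--Schwarz gives
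\[
\E\big[X\,\ind\{|G(P(y)-a)|\le Au\}\big]\ge c_1J_P(y)/2 .
\]
By B\'ezout's theorem, each point has at most $m^d$ nondegenerate preimages under $y\mapsto G(P(y)-a)$. By the area formula, the integral in $y$ of the quantity in brackets is at most $Cm^d(Au)^d$ for every $G$. This proves \eqref{bez}, for any radius $u>0$.

\emph{Reduction to boxes.} By symmetry we may assume that $p_j$ is the largest weight. Since $\rho\le1$, the part where some weight is below $u^d$ has mass at most $Cu^d$. The rest is covered by at most $CT^d$ boxes with centres $\xi^c$ in it. Each box is parametrised by $y=(y_\ell,y'_\ell,y''_\ell)\in[-1,1]^d$ through
\[
p_\ell=p^c_\ell\Big(1+\frac{y_\ell}{2j}\Big)\ \ (\ell<j),\qquad
\mu_\ell=\mu^c_\ell+\frac{\sigma^c_\ell y'_\ell}T,\qquad
\sigma_\ell=\sigma^c_\ell e^{y''_\ell/T}.
\]
Since $p_j^c\ge1/j$, all the ratios $p_\ell/p^c_\ell$, including the one for $\ell=j$, lie in $[1/2,3/2]$. It suffices to bound the contribution of one box by $CT^du^d$.

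\emph{Approximation on a box.} Write $g_y$ for the mixture density and $\zeta_\ell=(x-\mu^c_\ell)/\sigma_\ell^c$. Set
\[
\tilde g_y=\sum_\ell p_\ell f_\ell\,\ind\{\zeta_\ell^2\le A'T\},
\]
and let $\tilde g_c$ be its value at $y=0$. Each first derivative of $p_\ell f_\ell$ in $y$ is bounded by $Cp_\ell f_\ell(1+\zeta_\ell^2)$. For a large constant $A'$, Gaussian tail bounds therefore give, on the box and for each unit direction $b$,
\begin{equation}\label{tail}
\|\sqrt{g_y}-\sqrt{\tilde g_y}\|_2\le Cu^d,\qquad
\|\partial_b(g_y-\tilde g_y)/\sqrt{g_y}\|_2\le Cu^d .
\end{equation}
For complex $y$ with coordinates of modulus at most $2$, we have $|\log(f_\ell/f^c_\ell)|\le C(1+\zeta_\ell^2)/T$. Thus $|\tilde g_y|\le C\tilde g_c$ for such $y$, and $\tilde g_y\ge c\tilde g_c$ on the box.

Define $F(y)=\tilde g_y/\sqrt{\tilde g_c}$, with value zero where $\tilde g_c=0$. By Cauchy's estimates, its Taylor coefficients of order $i$ have $L^2$ norm at most $C2^{-i}$. Hence a Taylor polynomial $P$ of degree at most $CT$ approximates $F$ and its first derivatives within $u^d$ on the box, and $\|DP\|\le C$ there.

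By \eqref{tail} and $g_y\ge c\tilde g_c$,
\[
\|\partial_bg_y/\sqrt{g_y}\|_2\le C\|\partial_bP\|_2+Cu^d .
\]
The information matrix in the coordinates $y$ is therefore at most $C(DP^*DP+u^{2d}\,\mathrm{Id})$, and so $|\FI(y)|^{1/2}\le C(J_P+u^d)$. If $g_y$ and $g_{\bar y}$ both lie in the Hellinger ball, then
\[
\|P(y)-P(\bar y)\|_2\le C\|\sqrt{\tilde g_y}-\sqrt{\tilde g_{\bar y}}\|_2+2u^d\le Cu .
\]
The Jeffreys prior is invariant under reparametrisation, so \eqref{bez} bounds the contribution of the box by $CT^du^d$. \qed

\subsection*{Appendix B: Proof of Theorem \ref{fixed}}

(a) The affinity $\alpha_{j\ell}$ depends only on $(m,s)=((\mu_j-\mu_\ell)/\sigma_\ell,\sigma_j/\sigma_\ell)$. It tends to zero as $(m,s)$ leaves the compact subsets of $\mathbb R\times(0,\infty)$. Indeed, if $\sqrt{\varphi_j}$ and $\sqrt{\varphi_\ell}$ are replaced by bounded functions of compact support, the integral is $O(\min(s,1/s)^{1/2})$ and vanishes for $|m|>C(1+s)$. Such functions are dense in $L^2$. As $\nu$ is invariant under $(m,s)\mapsto(\mu+\sigma m,\sigma s)$, we get
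\begin{equation}\label{sep}
\sup_{\theta_\ell}\nu\{\theta_j:\alpha_{j\ell}>a\}<\infty\qquad\text{for every }a>0 .
\end{equation}

If $\rho$ is replaced by one, the $k$ constant allocations contribute exactly $M_1$ to $M$. Normalise the integrand of one of them to a probability measure. Under this measure $p$ has a fixed Dirichlet law and the $\theta_\ell$ are independent, with $k-1$ of them distributed as $\nu|_K/v$. By \eqref{sep}, all affinities tend to zero in probability. Lemma \ref{rho}(c) with $|S|=1$ gives $\rho\to1$ in probability. Hence the constant allocations contribute $(1+o(1))M_1$ to $M$.

Each $\varphi_\ell$ is continuous and positive on an interval. So $\prod_if_\ell(x_i)>0$ on a nonempty open set of $\theta_\ell$, and $\liminf M_1/v^{k-1}>0$.

(b) It suffices to show that each nonconstant allocation contributes $o(v^{k-1})$. Let $2\delta$ be the smallest gap in the sample, and put
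\[
\omega(\sigma)=\delta^{-1}\max_\ell\sup_{|y|\ge\delta/\sigma}|y|\varphi_\ell(y).
\]
This function is bounded and tends to zero as $\sigma\to0$. All observations but at most one satisfy $|x_i-\mu_\ell|\ge\delta$, and hence $f_\ell(x_i)\le\omega(\sigma_\ell)$. For a nonempty block $A$ of observations, $\prod_{i\in A}f_\ell(x_i)\le\omega(\sigma_\ell)^{|A|-1}\sum_{i\in A}f_\ell(x_i)$, so
\[
\int_K\prod_{i\in A}f_\ell(x_i)\,\dd\nu\le|A|\int_\epsilon^\infty\omega(\sigma)^{|A|-1}\sigma^{-2}\,\dd\sigma .
\]
This is $O(1/\epsilon)$. For $|A|\ge2$ it is $o(1/\epsilon)$. Under the tail condition it is $O(1)$ for $|A|\ge2$, since then $\omega(\sigma)=O(\sigma^{1+\eta})$.

Consider an allocation with $j\ge2$ nonempty blocks, and use $\rho\le1$. As $n>k$, some block has at least two elements. If $\liminf R\epsilon>0$, then $\epsilon^{-2}=O(v)$, and the contribution is $o(\epsilon^{-j}v^{k-j})=o(v^{k-j/2})$. Under the tail condition it is $O(\epsilon^{1-j}v^{k-j})=O(R^{1-j}v^{k-1})$. Both are $o(v^{k-1})$. \qed

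\subsection*{Appendix C: Likelihood estimates for Gaussian mixtures}

We work under the assumptions of Theorem \ref{main}, take $n$ large and drop the index $n$. Constants depend on $k$ and $g_0$, and ``whp'' means with probability tending to one. Write $f_\theta$ for the Gaussian density, and put
\[
t=\log n,\qquad\delta=n^{-2}/t,\qquad h=t^2/\sqrt n,\qquad b=\min(n^2,1/\epsilon).
\]
Condition \eqref{H} says that $v\ge2t^{15k}b$. If $R\le t$, it forces $\epsilon\le n^{-2}t^{1-15k}$. The density $g_0$ is bounded and $\log g_0(x)\sim-x^2/(2\sigma_*^2)$ as $|x|\to\infty$. Hence the event
\[
\mathcal G=\big\{|x_i|\le t,\ \ g_0(x_i)\ge n^{-5},\ \ |x_i-x_{i'}|\ge2\delta\ \text{ for all }i\ne i'\big\}
\]
holds whp. We use two elementary facts.

\emph{Independence.} If the $\theta_\ell$ are distinct and $\sum P_\ell f_{\theta_\ell}=0$ for polynomials $P_\ell$, then every $P_\ell$ is zero. This follows by comparing the terms as $x\to+\infty$, as in \citet{Tei}. So mixtures are identifiable. Call $\xi$ \emph{regular} if its components are distinct and its weights positive. At a regular point the continuous function $\rho$ is positive, and the derivative of $\xi\mapsto g_\xi\in L^1$ is injective.

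\emph{Compactness.} A \emph{submixture} is a mixture whose weights sum to at most one. Every sequence of submixtures with at most $j$ components has a subsequence converging almost everywhere to another one. Indeed, if $\theta$ converges to a boundary point of $[-\infty,\infty]\times[0,\infty]$, then $f_\theta(x)\to0$ for all $x$ but at most one.

For submixtures $g$ and $0\le\eta\le1$, the functions $\log^+(g/g_0+\eta)$ are uniformly integrable under $g_0$, because $\E(g/g_0)\le1$. Compactness and Fatou's lemma show that the infimum defining $D_j$ is attained, so that $D_j>0$ for $j<k_0$. They also show that
\begin{equation}\label{fatou}
\limsup_{\eta\downarrow0}\ \sup_g\ \E\log(g/g_0+\eta)\le-D_j ,
\end{equation}
where the supremum is over submixtures with at most $j$ components.

By compactness and identifiability, if a mixture $g$ has at most $k$ components and $H(g,g_0)$ is small, then each true component is close to a component of $g$. If $g=g_\xi$ has $k_0$ components, then $\xi$ is close to a relabelling of $\xi_0$. Injectivity of the derivative and $\|g-g_0\|_1\le2H(g,g_0)$ then place $\xi$ within $CH(g,g_0)$ of that relabelling.

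In what follows, $I$ is an ordered tuple of at most $k$ distinct indices from $\{1,\dots,n\}$, possibly empty. Define
\[
\beta_i=\epsilon\int_Kf_\theta(x_i)\,\dd\nu,\qquad
a_i=\frac{3\beta_i}{4Rn\,g_0(x_i)},\qquad a_I=\prod_{i\in I}a_i,\qquad
\kappa=\frac32\min\Big(1,\frac rR\Big).
\]
Note that $q=\kappa/(1+\kappa)$. Let $U$ have density $u^{-2}$ on $(1,\infty)$, and let $W$ be an independent standard normal variable. On $\{\sigma\ge\epsilon\}$, the measure $\epsilon f_\theta(x_i)\nu(\dd\theta)$ is the law of
\begin{equation}\label{single}
(x_i+\epsilon UW,\ \epsilon U).
\end{equation}
Since $\Pr(\epsilon U|W|>1)\le\epsilon$, we have $\beta_i\le1$ and
\begin{equation}\label{beta}
(1-\epsilon)\ind\{|x_i|\le R-1\}\le\beta_i\le\ind\{|x_i|\le R+1\}+\epsilon .
\end{equation}

\begin{clemma}\label{ai}
For $s\le k$, $\sum_{|I|=s}a_I=\kappa^s+o_P(1)$. Moreover $\sum_{i:|x_i|>R-1}a_i=o_P(1)$.
\end{clemma}

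\begin{proof}
Let $\Sigma(y)=\sum_i\ind\{|x_i|\le y\}/\{ng_0(x_i)\}$, where $y=y_n\to\infty$ or $y=\infty$. Fix $0<\eta<1/2$ and split the sum in three parts.
\begin{itemize}
\item The terms with $|x_i|\le(1-\eta)r$ are each at most $n^{-\eta}$. Their sum has mean $2\min\{y,(1-\eta)r\}$ and variance at most $2rn^{-\eta}$.
\item The terms with $(1-\eta)r<|x_i|\le(1+\eta)r$ occur only if $y>r/2$. Their sum has mean at most $8\eta\min(y,r)$.
\item Whp no observation has $|x_i|>(1+\eta)r$.
\end{itemize}
As $\eta$ is arbitrary, $\Sigma(y)=2\min(y,r)(1+o_P(1))$, and its largest term is $o_P(\min(y,r))$.

If $R>t$, then $\sum a_i\le\Sigma(\infty)/R=o_P(1)$ and $\kappa=o(1)$, which proves both claims. If $R\le t$, then $\epsilon\le n^{-2}$. Using \eqref{beta} with $y=R\pm1$ and $y=\infty$, both $\sum_ia_i$ and $\sum_{|x_i|\le R-1}a_i$ equal $\kappa+o_P(1)$, and $\max a_i=o_P(1)$. Finally, the terms with a repeated index contribute at most $\binom s2(\max a_i)(\sum a_i)^{s-1}$ to $(\sum a_i)^s$.
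\end{proof}

For a $j$-component parameter $\xi$, let $L_I(\xi)=\prod_{i\notin I}g_\xi(x_i)/g_0(x_i)$. Expand $L_I$ over allocations, and let $L^*_I$ be the sum of the terms in which every component receives at least two observations. This is the restricted likelihood of \citet{DR} and \citet{Was}. Put
\[
Z_j(I)=\int L^*_I(\xi)\,\ind\{\theta_1,\dots,\theta_j\in K\}\,\pj_j(\dd\xi).
\]
On a fixed compact set of regular points,
\begin{equation}\label{star}
L^*_I/L_I\to1\quad\text{uniformly in $\xi$ and $I$, in probability.}
\end{equation}
Indeed, this ratio is the conditional probability that every component receives at least two observations. Whp at least $cn$ observations lie in $[-1,1]$, where every $w_\ell\ge c$.

Let $\mathcal B$ be the union of small fixed closed balls around the relabellings of $\xi_0$, chosen as relabellings of one another. Let $Z=\int_{\mathcal B}L_\emptyset\,\dd\pj_{k_0}$.

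\begin{clemma}\label{Z}
\begin{enumerate}
\item[(i)] For $j\le k_0$, $\max_In^{-1}\log Z_j(I)\le-D_j+o_P(1)$.
\item[(ii)] Whp $Z\ge n^{-(3k_0-1)/2}/t$. Uniformly in $I$, the measure integrated in $Z_{k_0}(I)$ differs from $L_\emptyset\ind_{\mathcal B}\,\pj_{k_0}$ by $o_P(Z)$ in total variation.
\item[(iii)] For $k_0<j\le k$ and $s\le k$, whp
\[
\sum_{|I|=s}a_IZ_j(I)\le t^{13k-2}\,n^{-(3j-1)/2}\,(t^3b)^{j-k_0}.
\]
\end{enumerate}
\end{clemma}

\begin{proof}
\emph{Step 1: a sieve.} Let
\[
\Theta_n=\{\delta/t\le\sigma\le e^{t^2},\ |\mu|\le t(1+\sigma)\}.
\]
At the dyadic scale $\sigma$, at most $Ct(1+1/\sigma)$ cells cover this set. Hence $\nu(\Theta_n)\le Ct^3n^2$, and $\Theta_n\cap K$ is covered by $Ct^3b$ cells.

Suppose $\mathcal G$ holds and $\theta\notin\Theta_n$. There are three cases.
\begin{itemize}
\item If $\sigma<\delta/t$, all observations but at most one have $|x_i-\mu|\ge\delta>t\sigma$.
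\item If $\sigma\ge\delta/t$ and $|\mu|>t(1+\sigma)$, all observations have $|x_i-\mu|>t\sigma\ge\delta$.
\item Otherwise $\sigma>e^{t^2}$.
\end{itemize}
In each case $f_\theta(x_i)\le e^{-t^2/3}\le g_0(x_i)/n$ for all $i$ but at most one. For $i\ne i'$, let $Q=\{(x_i-\mu)^2+(x_{i'}-\mu)^2\}/\sigma^2$. In the first two cases $Q\ge t^2$, and direct integration gives $\int\sigma^{-2}e^{-Q/4}\dd\nu=C(x_i-x_{i'})^{-2}$. Therefore
\begin{equation}\label{pair}
\int_{\Theta_n^c}f_\theta(x_i)f_\theta(x_{i'})\,\dd\nu
\le Ce^{-t^2/4}\delta^{-2}+C\int_{e^{t^2}}^\infty\sigma^{-3}\dd\sigma\le e^{-t^2/5}.
\end{equation}

For a submixture $g$, put $\Lambda(g)=\prod_{i=1}^n\{g(x_i)/g_0(x_i)+1/n\}$. Then $\E\Lambda(g)\le e$ and $L_I(\xi)\le n^k\Lambda(g_\xi)$. Given $\xi$, let $A=\{\ell:\theta_\ell\in\Theta_n\}$ and $g_A=\sum_{\ell\in A}p_\ell f_\ell$. In each allocation counted by $L_I^*$ and for each $\ell\notin A$, mark the two observations of component $\ell$ at which $f_\ell$ is largest. Its unmarked observations satisfy $f_\ell(x_i)\le g_0(x_i)/n$. Summing over the allocations of all unmarked observations gives
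\[
L^*_I(\xi)\le n^C\Lambda(g_A)\sum_{\text{marks}}\ \prod_{\ell\notin A}f_\ell(x_{i_\ell})f_\ell(x_{i'_\ell}),
\]
with at most $n^{2k}$ choices of marks. By \eqref{pair} and $\rho\le1$, the part of $Z_j(I)$ in which some component is outside $\Theta_n$ is at most
\begin{equation}\label{out}
n^Ce^{-t^2/5}Y_j,\qquad
Y_j=\sum_{A\subset\{1,\dots,j\}}\int\Lambda(g_A)\,\dd p\prod_{\ell\in A}\ind\{\theta_\ell\in\Theta_n\}\,\nu(\dd\theta_\ell).
\end{equation}
Since $\E Y_j\le n^C$, whp this part is at most $e^{-t^2/6}$ for all $I$.

\emph{Step 2: bounds on the sieve.} We use a standard covering argument, as in \citet{WS}. Let $\mathcal F_j$ be the set of submixtures with at most $j$ components, all in $\Theta_n$. The parameters are bounded by $e^{2t^2}$, and the densities are $n^C$-Lipschitz in them for the supremum and $L^1$ norms. So $\mathcal F_j$ contains an $n^{-6}$-net for both norms with at most $e^{Ct^2}$ elements.

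For $g\in\mathcal F_j$ with net point $g'$, put $\bar g=g'+2g_0/n$. On $\mathcal G$ we have $\Lambda(g)\le\prod_i\bar g(x_i)/g_0(x_i)$. Also
\[
\E\prod_i\{\bar g(x_i)/g_0(x_i)\}^{1/2}\le\exp\{1-nH^2(\bar g,g_0)/2\},
\]
and $H^2(\bar g,g_0)\ge H^2(g,g_0)/2-3/n$. Markov's inequality and a union bound show that, whp,
\begin{equation}\label{hel}
\Lambda(g)\le\exp\{-nH^2(g,g_0)/2+Ct^2\}\qquad\text{for all }g\in\mathcal F_k .
\end{equation}

Next, the function $\min\{\log(\bar g/g_0),10t\}$ takes values in $[-t,10t]$, and on $\mathcal G$ it equals $\log(\bar g/g_0)$ at every observation. By Hoeffding's inequality, whp its empirical mean is within $Ct^2/\sqrt n$ of its expectation for all net points. With \eqref{fatou}, this gives
\[
\sup_{g\in\mathcal F_j}n^{-1}\log\Lambda(g)\le-D_j+o_P(1).
\]
By \eqref{out} and $L_I\le n^k\Lambda$, we have $Z_j(I)\le n^C\sup_{\mathcal F_j}\Lambda$. This proves (i).

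Step 1 and \eqref{hel} also show that, whp and for all $j$ and $I$, the part of $Z_j(I)$ outside
\[
\mathcal H_j=\{\xi:\ \theta_\ell\in\Theta_n\cap K\text{ for all }\ell,\ H(g_\xi,g_0)\le h\}
\]
is at most $e^{-t^2/7}$.

\emph{Step 3: proof of (ii).} Near $\xi_0$, the first two derivatives of $\log g_\xi(x)$ are bounded by $C(1+x^2)$ and $C(1+x^4)$. On the ball of radius $n^{-1/2}$ around $\xi_0$, the variable $\log L_\emptyset$ therefore has uniformly bounded mean and variance. This ball has prior mass at least $cn^{-(3k_0-1)/2}$. Jensen's inequality gives $Z\ge n^{-(3k_0-1)/2}e^{O_P(1)}$, which is the first claim.

The set $\mathcal H_{k_0}$ lies in the union $\mathcal B_n$ of the balls of radius $Ch$ around the relabellings of $\xi_0$. By Step 2, both measures in (ii) give mass at most $e^{-t^2/7}=o_P(Z)$ to the complement of $\mathcal B_n$. On $\mathcal B_n$ all components are in $K$, and on $\mathcal G$ we have $|\log g_\xi(x_i)-\log g_0(x_i)|\le Cht^2\to0$. With \eqref{star}, $L_I^*/L_\emptyset\to1$ uniformly on $\mathcal B_n$ and in $I$. This proves (ii).

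\emph{Step 4: proof of (iii).} Every $\xi\in\mathcal H_j$ has $k_0$ components in a fixed compact set. So $\mathcal H_j$ is covered by $C(t^3b)^{j-k_0}$ products of cells, and Lemma \ref{vol} gives
\[
\pj_j(\mathcal H_j)\le C(t^4/\sqrt n)^{3j-1}(t^3b)^{j-k_0}.
\]
On $\mathcal G$ we have $a_i\le\bar a_i=\ind\{|x_i|\le t\}/\{ng_0(x_i)\}$. Since $\E\bar a_i=2t/n$ and $\E L_I=1$, independence gives
\[
\E\sum_{|I|=s}\prod_{i\in I}\bar a_i\int_{\mathcal H_j}L_I\,\dd\pj_j\le(2t)^s\pj_j(\mathcal H_j)
\le Ct^{13k-4}n^{-(3j-1)/2}(t^3b)^{j-k_0}.
\]
The complement of $\mathcal H_j$ contributes at most $e^{-t^2/7}\sum_Ia_I=O_P(e^{-t^2/7})$. Markov's inequality completes the proof.
\end{proof}

\subsection*{Appendix D: Proof of Theorem \ref{main}}

\emph{Step 1: a dominating measure.} Since $n>k$, the set $S(z)$ is nonempty. Let $\widetilde\Pi$ be the unnormalised measure obtained from $M\Pi$ by replacing $\rho(\xi)$ with $\rho(\xi_{S(z)})$. By Lemma \ref{rho}(b), $M\Pi\le\widetilde\Pi$.

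A \emph{pattern} specifies the set $S$, of size $j$, the $s$ components with one observation, and the tuple $I$ of those observations. Given the pattern, $\widetilde\Pi$ makes the following quantities independent.
\begin{itemize}
\item The parameter $\xi_S$, with law proportional to the measure integrated in $Z_j(I)$.
\item The total weight of $S$ together with the weights outside $S$. Their law is Dirichlet, with parameter $n-s+3j/2$ for $S$, $5/2$ for each component with one observation and $3/2$ for each empty component.
\item The parameter of each empty component, with law $\nu|_K/v$.
\item The parameter of the component holding $x_i$, $i\in I$, with law \eqref{single} conditioned on $K$.
\end{itemize}
The Dirichlet normalising constant is
\[
\frac{\Gamma(n-s+3j/2)\,\Gamma(5/2)^s\,\Gamma(3/2)^{k-j-s}}{\Gamma(n+3k/2)}
\sim\Big\{\frac{\Gamma(3/2)}{n^{3/2}}\Big\}^{k-j}\Big(\frac3{2n}\Big)^s .
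\]
An empty component contributes a factor $v$, and the component holding $x_i$ contributes $\beta_i/\epsilon=v\beta_i/(2R)$. Summing over patterns,
\begin{equation}\label{key}
\frac{\widetilde\Pi(N_2=j,N_1=s)}{L_0}
=(1+o(1))\binom kj\binom{k-j}s\Big\{\frac{\Gamma(3/2)\,v}{n^{3/2}}\Big\}^{k-j}\sum_{|I|=s}a_IZ_j(I).
\end{equation}

\emph{Step 2: where the domination is sharp.} Call a pattern \emph{good} if $I$ is empty, or if $R\le t$ and $|x_i|\le R-1$ for all $i\in I$. Condition $\widetilde\Pi$ on a good pattern and on $\xi_S$ lying in a fixed compact set of regular points. We claim that, uniformly over these patterns and over samples in $\mathcal G$,
\begin{equation}\label{ratio}
\rho(\xi)/\rho(\xi_S)\to1\quad\text{in conditional probability.}
\end{equation}
Here $\rho(\xi_S)\ge c$. With conditional probability tending to one, all weights exceed $n^{-7/6}$ and all scales are at most $C$. By Lemma \ref{rho}(c), it is enough to show that $\alpha\le n^{-2/3}$ for each pair of components not both in $S$. For two Gaussian components,
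\[
\alpha^2=\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\sigma^2+\sigma'^2)}\Big\}.
\]

Suppose first that the component $\theta'$ is empty, and fix $\theta$ with $\sigma\le C$. If $\alpha>n^{-2/3}$, then $|\mu-\mu'|\le2\sqrt t(\sigma+\sigma')$ and $n^{-2}\le\sigma'/\sigma\le n^2$. The set of such $\theta'\in K$ has $\nu$-measure at most
\[
4\sqrt t\,\{\min(\sigma/\epsilon,n^2)+4t\}\le Ct^2b=o(v).
\]
This settles all pairs that contain an empty component.

Now consider the component holding $x_i$, $i\in I$. As the pattern is good, $\beta_i\ge1-\epsilon$ and $\epsilon\le n^{-2}t^{1-15k}$. In \eqref{single}, $U\le t$ and $|W|\le t$ with conditional probability tending to one. Then $\sigma\le\delta/t^2$ and $|\mu-x_i|\le\delta/2$. The affinity with a component of $S$ is at most $C\sqrt\sigma\le1/n$. The affinity with another component holding one observation is at most $e^{-t^4/8}$, because the observations are at least $2\delta$ apart. This proves \eqref{ratio}.

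\emph{Step 3: the event $N_2=k_0$.} By Lemmas \ref{ai} and \ref{Z}(ii),
\[
\sum_{|I|=s}a_IZ_{k_0}(I)=Z\{\kappa^s+o_P(1)\}.
\]
By \eqref{key}, under $\widetilde\Pi$ conditioned on $N_2=k_0$, the law of $N_1$ is within $o_P(1)$ of the binomial law with parameters $k-k_0$ and $\kappa/(1+\kappa)=q$. By Lemma \ref{Z}(ii), the law of $\xi_S$ is within $o_P(1)$ of $Z^{-1}L_\emptyset\ind_{\mathcal B}\pj_{k_0}$. By Step 1, the weights outside $S$ are of order $1/n$.

Patterns that are not good have conditional probability $o_P(1)$. For $R>t$ this holds because $\kappa=o(1)$, and for $R\le t$ it follows from the second claim of Lemma \ref{ai}. The density of $M\Pi$ with respect to $\widetilde\Pi$ is $\rho(\xi)/\rho(\xi_S)\le1$. So \eqref{ratio} gives
\begin{equation}\label{k0}
M\,\Pi(N_2=k_0)=(1+o_P(1))\,\widetilde\Pi(N_2=k_0),
\end{equation}
and the two measures conditioned on $N_2=k_0$ are within $o_P(1)$ in total variation. All the conclusions of (c) thus hold conditionally on $N_2=k_0$. Moreover, by \eqref{key} and Lemma \ref{Z}(ii), whp
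\begin{equation}\label{low}
M\,\Pi(N_2=k_0)/L_0\ge c\,t^{-1}n^{-(3k-1)/2}v^{k-k_0}.
\end{equation}

\emph{Step 4: the events $N_2=j>k_0$.} By \eqref{key}, Lemma \ref{Z}(iii), \eqref{low} and $v\ge2t^{15k}b$, whp
\[
\Pi(N_2=j)\le Ct^{13k-1}(t^3b/v)^{j-k_0}\le Ct^{2-2k}\to0 .
\]

\emph{Step 5: the events $N_2=j\le k_0$.} By \eqref{key} and Lemmas \ref{ai} and \ref{Z}(i),
\[
n^{-1}\log\{M\,\Pi(N_2=j)/L_0\}\le(k-j)\lambda_n-D_j+o_P(1).
\]
For the reverse inequality, fix $\eta>0$. The Kullback--Leibler divergence is continuous in $\xi$, and regular points are dense. So there is a closed ball $\mathcal C$ of regular $j$-component parameters on which $\int g_0\log(g_0/g_\xi)\le D_j+\eta$. Jensen's inequality, the law of large numbers and \eqref{star} give, whp,
\[
\int_{\mathcal C}L^*_\emptyset\,\dd\pj_j\ge e^{-n(D_j+2\eta)} .
\]
Keep only the patterns with $I$ empty and the parameters with $\xi_S\in\mathcal C$. Step 1 and \eqref{ratio} then give, whp,
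\[
M\,\Pi(N_2=j)/L_0\ge c\,(vn^{-3/2})^{k-j}e^{-n(D_j+2\eta)} .
\]
As $\eta$ is arbitrary, this and Step 4 prove (a).

For $j<k_0$, part (a) yields
\[
\frac1n\log\frac{\Pi(N_2=j)}{\Pi(N_2=k_0)}=(k_0-j)\lambda_n-D_j+o_P(1).
\]
If $\liminf\lambda_n>\lambda^*$, the right side exceeds a positive constant whp for some $j<k_0$. Then $\Pi(N_2=k_0)\to0$, and (b) follows from Step 4. If $\limsup\lambda_n<\lambda^*$, the right side is below a negative constant whp for every $j<k_0$. If $k_0=1$, there is no such $j$. In both cases $\Pi(N_2=k_0)\to1$, and (c) follows from Step 3. \qed

\end{document}
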